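\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\St}{\widehat{S}^{\tau}}
\newcommand{\ii}{\mathrm{i}}

\title{The Existence Threshold of the\\ Transelliptical Graphical Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sure screening for transelliptical graphical models thresholds a correlation estimate built from Kendall's tau. It has been compared with the graphical lasso run on the same matrix at the same tuning parameter. This matrix can be indefinite, so the graphical lasso need not have a solution. We find the smallest penalty at which it has one. For stationary and repeated-block correlation matrices, this penalty is asymptotic to $c\{2\log(p/n)/n\}^{1/2}$, where $c$ is the value of a convex program involving both the true correlations and the radial law. For nonparanormal data we express $c$ through the Bures fidelity between the correlation matrix and its Spearman matrix. For general correlation matrices we give upper and lower bounds whose constants are sharp for every radial law. The constants range from $\pi/3-1\approx0.047$ to $\{(\pi^2-4)/3\}^{1/2}\approx1.399$. In particular, in ultra-high dimension the graphical lasso has no solution at a screening threshold with a fixed false positive rate.\\
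\noindent{\small\textit{some key words:} Graphical Lasso; High Dimensionality; Kendall's tau; Kernel Random Matrix; Sure Screening}
\end{abstract}

\section{Introduction}

Let $X=(X_1,\ldots,X_p)^T$ be a transelliptical random vector with latent correlation matrix $\Sigma$. Its graph joins $j$ and $j'$ when $(\Sigma^{-1})_{jj'}\neq0$. Given $n$ observations, Liu et al.\ (2012b) estimate $\Sigma$ by the sine-transformed Kendall's tau matrix $\St$. One can then estimate the graph by the graphical lasso (Friedman et al., 2008), which we denote by GL($\St$):
\begin{equation}\label{gl}
\operatorname*{minimize}_{\Theta\succ0}\quad \tr(\St\Theta)-\log\det\Theta+\lambda\sum_{j\neq j'}|\Theta_{jj'}|.
\end{equation}

Xie et al.\ (2022), extending Luo et al.\ (2014), proposed instead to keep the pairs with $|\St_{jj'}|>\gamma$. They called this transelliptical GRASS. They compared it with GL($\St$) along curves obtained by varying $\gamma$ and $\lambda$. They also noted that the two graphs have the same connected components when $\lambda=\gamma$, by an argument of Witten et al.\ (2011).

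However, screening is defined at every threshold, while \eqref{gl} can be unbounded below when $\St$ is indefinite. For a fixed false positive rate, the threshold of Xie et al.\ is only of order $n^{-1/2}$. Can the graphical lasso follow it that far down? More generally, what is the smallest penalty $\lambda^*$ at which there is a graphical lasso to compare with?

Existence is well understood for positive semidefinite input (Banerjee et al., 2008; Carter, 2025). For indefinite input, Fan et al.\ (2019) describe how the objective becomes unbounded. The usual remedies are a side constraint (Loh and Wainwright, 2015) or a max-norm projection onto the positive semidefinite cone (Liu et al., 2012a; Zhao et al., 2014). The quantitative bound available from this work is
\begin{equation}\label{old}
\lambda^*\le\|\St-\Sigma\|_{\max}=O_P\{(\log p/n)^{1/2}\}.
\end{equation}
Sharp results are known for other features of Kendall's matrix, such as its limiting spectrum under independence (Bandeira et al., 2017) and the critical level for thresholding it (Jurczak, 2014). We have found no lower bound in the literature matching the order of \eqref{old}, and no limiting constant.

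In this paper, we show that the order in \eqref{old} is correct whenever $\Lambda_{\max}(\Sigma)=p^{o(1)}$. We determine the constant for periodic $\Sigma$ and every limiting radial law. Although almost all pairs of variables are nearly uncorrelated, the constant depends on the true correlations. For a stationary nonparanormal sequence, for example,
\[
\frac{n(\lambda^*)^2}{2\log(p/n)}\ \longrightarrow\ 1+\frac{\pi^2}{9}-2\left(\frac1{2\pi}\int_{-\pi}^{\pi}\sqrt{f_\Sigma f_\Gamma}\right)^2
\]
in probability, where $f_\Sigma$ and $f_\Gamma$ are the spectral densities of $\rho_k$ and $2\arcsin(\rho_k/2)$.

Our lower bound tests $\St$ against a signed screening graph. This is in the spirit of the geometric graphs that Feige and Schechtman (2002) used for semidefinite programs. The spectra of such graphs were studied by Liu et al.\ (2023). We bound sampled kernels by the decoupling method found in Kaushik et al.\ (2025) and Fernandez and Zhu (2026).

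Section~\ref{prelim} reviews the model and defines $\lambda^*$. Section~\ref{main} gives the limit theorem, closed forms for the constant, and bounds for general $\Sigma$. Section~\ref{app} applies them to the screening threshold, and Section~\ref{disc} is a discussion. All proofs are in the Appendix.

\section{Preliminaries}\label{prelim}

For a matrix, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{\max}$ is the largest absolute entry, and $\|\cdot\|_1$ is the sum of the absolute entries. The extreme eigenvalues are $\Lambda_{\min}$ and $\Lambda_{\max}$. ``With high probability'' means with probability tending to one.

\begin{definition}
Let $\Sigma=(\rho_{jj'})$ be a positive definite correlation matrix, and let $r>0$ be independent of $g\sim N_p(0,I)$. We write $X\sim\mathrm{TE}_p(\Sigma,r;f_1,\ldots,f_p)$ if the $f_j$ are strictly increasing and $(f_1(X_1),\ldots,f_p(X_p))^T$ has the law of $r\Sigma^{1/2}g/|g|$.
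\end{definition}

\begin{definition}
Given $n$ independent copies of $X$, put $\St_{jj}=1$ and, for $j\ne j'$,
\[
\widehat\tau_{jj'}=\binom n2^{-1}\sum_{i<i'}\sign(X_{ij}-X_{i'j})\sign(X_{ij'}-X_{i'j'}),\qquad
\St_{jj'}=\sin\Big(\frac\pi2\widehat\tau_{jj'}\Big).
\]
\end{definition}

The mean $\tau_{jj'}=\E\widehat\tau_{jj'}$ satisfies $\rho_{jj'}=\sin(\pi\tau_{jj'}/2)$ for every law of $r$ (Liu et al., 2012b).

\begin{definition}
The existence threshold is
\[
\lambda^*=\min\{\|W-\St\|_{\max}:\ W\succeq0,\ W_{jj}=1\text{ for all }j\}.
\]
\end{definition}

The name is justified by the standard duality for the graphical lasso (Banerjee et al., 2008).

\begin{lemma}\label{exist}
If $\lambda>\lambda^*$, then \eqref{gl} has a unique solution. If $0\le\lambda<\lambda^*$, then its objective is unbounded below.
\end{lemma}

\begin{remark}
If the diagonal of $\Theta$ is penalized too, the threshold is $\min_{W\succeq0}\|W-\St\|_{\max}$. This is the distance moved by the projection of Zhao et al.\ (2014), and it is at most $\lambda^*$. We prove our lower bounds for this smaller quantity, so every result below holds for both thresholds.
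\end{remark}

\section{The Existence Threshold}\label{main}
\subsection{Proposed Approach}

We let $n\to\infty$ under two standing assumptions.

\begin{assumption}\label{dim}
$\log p=o(n)$, and $p\ge n^{1+\delta}$ for some $\delta>0$.
\end{assumption}

\begin{assumption}\label{rad}
$r/\sqrt p$ converges in distribution to a random variable $R$ with $0<R<\infty$.
\end{assumption}

No moments are required, and the scale of $r$ does not affect $\St$. Nonparanormal data have $R=1$. Transelliptical $t$ data with $\nu$ degrees of freedom have $R^2=\nu/\chi^2_\nu$.

Let $\Phi$ be the standard normal distribution function, let $\psi=2\Phi-1$, and define
\[
t=\Big\{\frac{2\log(p/n)}n\Big\}^{1/2},\qquad K(s;x,y)=\pi\,\E\{\psi(sx/R)\,\psi(sy/R)\}.
\]
The $i$th latent observation is close to $R_iY_i$ with $Y_i$ Gaussian. For an uncorrelated pair, $\St_{jj'}$ is then close to $n^{-1}\sum_iK(R_i;Y_{ij},Y_{ij'})$. These averages form a Gram matrix, but its diagonal is too large: it is about $\pi/3$ when $R=1$. We therefore look for the closest Gram matrix whose features have covariance at most $\Sigma$.

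Fix a positive definite $d\times d$ correlation matrix $\Sigma_0$. Let $Y,Y'\sim N_d(0,\Sigma_0)$ and $R$ be independent. A \emph{scalar kernel} is a function $Q(s;x,y)$ of $s>0$ and $x,y\in\mathbb R^d$ that is odd in $x$ and odd in $y$. We put $\|Q\|_2^2=\E Q(R;Y,Y')^2$. A \emph{matrix kernel} is a $d\times d$ array of scalar kernels. We regard $K$ as the matrix kernel with entries $K^{\alpha\beta}(s;x,y)=K(s;x_\alpha,y_\beta)$.

\begin{definition}\label{cdef}
Let $\mathcal P$ be the convex set of finite sums $P(s;x,y)=\sum_l\eta_l(s,x)\eta_l(s,y)^T$, where the $\eta_l$ are bounded, $\mathbb R^d$-valued, odd in $x$, and satisfy
\begin{equation}\label{budget}
\sum_l\E\,\eta_l(R,Y)\eta_l(R,Y)^T\preceq\Sigma_0 .
\end{equation}
Define
\[
c(\Sigma_0,R)=\inf_{P\in\mathcal P}\ \max_{\alpha,\beta}\|K^{\alpha\beta}-P^{\alpha\beta}\|_2 .
\]
\end{definition}

\subsection{Theoretical Properties}

The exact limit holds for correlation matrices whose local structure repeats.

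\begin{assumption}\label{per}
$\Sigma=\Sigma_{[p]}$, where $\Sigma_{[m]}=(\rho_{jj'})_{1\le j,j'\le m}$ for a fixed array indexed by $\mathbb Z^2$. For some $d\ge1$ we have $\rho_{j+d,j'+d}=\rho_{jj'}$. Moreover $\max_j\sum_{j'}|\rho_{jj'}|<\infty$ and $\Lambda_0=\inf_m\Lambda_{\min}(\Sigma_{[m]})>0$.
\end{assumption}

This covers the autoregressive and repeated-block designs in Simulations C and D of Xie et al.\ (2022).

\begin{theorem}\label{limit}
Under Assumptions \ref{dim}--\ref{per},
\[
\lambda^*/t\longrightarrow c^*=\sup_{m\ge1}c(\Sigma_{[md]},R)\quad\text{in probability}.
\]
If the array is block diagonal with all blocks equal to $\Sigma_0$, then $c^*=c(\Sigma_0,R)$.
\end{theorem}

The scale involves $\log(p/n)$ because almost $n$ entries in each row can be corrected at negligible cost in operator norm. Our next theorem solves the program in two cases.

\begin{theorem}\label{closed}
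(a) Let $R=1$, and let $\Gamma$ be obtained by applying $x\mapsto2\arcsin(x/2)$ to each entry of $\Sigma_0$. Then
\[
c(\Sigma_0,1)^2=1+\frac{\pi^2}9-2F^2,\qquad F=\inf_D\ \tr\big\{(\Sigma_0^{1/2}D\Gamma D\Sigma_0^{1/2})^{1/2}\big\},
\]
where $D$ ranges over positive diagonal matrices of trace one.

(b) Let $R=1$, and let Assumption~\ref{per} hold with $\rho_{jj'}=\rho_{j-j'}$. Put $f_\Sigma(\theta)=\sum_k\rho_ke^{\ii k\theta}$ and $f_\Gamma(\theta)=\sum_k2\arcsin(\rho_k/2)e^{\ii k\theta}$. Then $(c^*)^2=1+\pi^2/9-2F_\infty^2$, where $F_\infty=(2\pi)^{-1}\int_{-\pi}^\pi\sqrt{f_\Sigma f_\Gamma}\,d\theta$.

(c) Let $R$ be arbitrary and $\Sigma=I$. Let $k_1(s),k_2(s),\ldots$ be the eigenvalues of $K(s;\cdot,\cdot)$ as an operator on $L^2(N(0,1))$. There is a unique $x_*>0$ with $\E\sum_l(k_l(R)-x_*)_+=1$, and $c^*$ equals
\[
c_-(R)=\Big[\E\sum_l\min\{k_l(R),x_*\}^2\Big]^{1/2}.
\]
\end{theorem}

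The matrix $\Gamma$ is $\pi/3$ times the population Spearman matrix. The trace in (a) is the Bures fidelity of $\Sigma_0$ and $D\Gamma D$; see Bhatia et al.\ (2019).

\subsection{A Second Look at Assumption~\ref{per}}

Without periodicity, $\lambda^*/t$ need not converge. It can still be bounded on both sides. Let $R_1,R_2,R_3$ be independent copies of $R$, and put
\[
\Xi=\frac{R_1^4}{(R_1^2+R_2^2)(R_1^2+R_3^2)},\qquad v^2=4\,\E\arcsin^2\sqrt\Xi,\qquad c_+(R)=(v^2-4\,\E\,\Xi)^{1/2}.
\]

\begin{theorem}\label{general}
Suppose that Assumptions \ref{dim} and \ref{rad} hold, and let $\Sigma$ vary freely with $n$.

(a) If $\Lambda_{\max}(\Sigma)=p^{o(1)}$, then $\lambda^*\ge\{c_-(R)-o_P(1)\}\,t$.

(b) If $t\,\Lambda_{\max}(\Sigma)/\Lambda_{\min}(\Sigma)\to0$, then $\lambda^*\le\{c_+(R)+o_P(1)\}(2\log p/n)^{1/2}$.
\end{theorem}

The two scales agree when $\log p/\log n\to\infty$. Neither constant can then be improved for any radial law.

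\begin{proposition}\label{range}
For every $R$, the minimum and the supremum of $c(\Sigma_0,R)$ over all $d$ and all $\Sigma_0$ are $c_-(R)$ and $c_+(R)$. Furthermore,
\[
\min_Rc_-(R)=c_-(1)=\frac\pi3-1,\qquad \sup_Rc_+(R)^2=\frac{\pi^2-4}3,\qquad \sup_R\frac{c_+(R)^2}{v^2}=1-\frac4{\pi^2}.
\]
\end{proposition}

For nonparanormal data, changing $\Sigma$ moves the constant between $0.047$ and $(\pi^2/9-1)^{1/2}\approx0.311$. Changing the radial law as well can multiply it by almost thirty.

\section{Application to the Screening Threshold}\label{app}

For a nominal false positive rate $q$, Theorem 3 of Xie et al.\ (2022) uses the threshold $(\pi/2)\widehat\omega_{jj'}\Phi^{-1}(1-q/2)/\sqrt n$, where $\widehat\omega^2_{jj'}$ is a jackknife variance. For an uncorrelated pair, $(\pi/2)\widehat\omega_{jj'}$ estimates $v$. The matching penalty is therefore
\[
\gamma_q=v\,\Phi^{-1}(1-q/2)/\sqrt n .
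\]

\begin{corollary}\label{screen}
Suppose that Assumption~\ref{rad} holds and that $\log p=Cn^\xi$ with $0<\xi<1$. Let $\lambda=\gamma_q$, where $q=p^{-\theta+o(1)}$ and $\theta\ge0$. The following hold with high probability.

(a) If $\Lambda_{\max}(\Sigma)$ is bounded by a power of $n$ and $\theta<c_-(R)^2/v^2$, then GL($\St$) has no solution. This includes every fixed $q$.

(b) Under Assumption~\ref{per}, it has no solution if $\theta<(c^*/v)^2$, and it has one if $\theta>(c^*/v)^2$.

(c) If $t\,\Lambda_{\max}(\Sigma)/\Lambda_{\min}(\Sigma)\to0$ and $\theta>1-4/\pi^2\approx0.595$, then it has a solution whatever the radial law. No smaller constant has this property.
\end{corollary}

The eigenvalue condition in (a) is Assumption 2 of Xie et al. For fixed $q$, the conclusion also holds with their pair-specific thresholds as penalties, since the $\widehat\omega_{jj'}$ are uniformly bounded.

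Their equities analysis is not affected. The matrix $(\widehat\tau_{jj'})$ with unit diagonal is positive semidefinite, so $\lambda^*\le\max_{0\le x\le1}\{\sin(\pi x/2)-x\}<0.211$ for every data set. They used $\lambda\ge0.5$.

\section{Discussion}\label{disc}

We have shown that the penalty needed for GL($\St$) to exist has the same order as the usual penalty for estimation. Screening can therefore reach false positive rates at which the graphical lasso with the same tuning parameter is undefined. The restriction is mild for nearly independent nonparanormal data. It can be much stronger with heavy tails or nearly collinear variables.

The results are first-order asymptotics, and we have not studied their accuracy at moderate $n$. For non-periodic $\Sigma$ we have obtained sharp bounds but no formula. The case $p=n^{1+o(1)}$ is not covered.

\appendix
\section{Appendix}

Put $L=\log(p/n)$, so that $nt^2=2L$. By Assumption~\ref{dim}, $t\to0$ and $\log n\le\log p=O(L)$. The letter $C$ denotes constants that do not depend on $n$. For matrices, $\langle A,B\rangle=\tr(A^TB)$. For matrix kernels, $\langle Q,P\rangle=\sum_{\alpha,\beta}\E(Q^{\alpha\beta}P^{\alpha\beta})(R;Y,Y')$.

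\subsection{Proof of Lemma~\ref{exist}}

Let $\mathcal B$ be the set of symmetric $W$ with unit diagonal and $\|W-\St\|_{\max}\le\lambda$. The objective equals $\max_{W\in\mathcal B}\tr(W\Theta)-\log\det\Theta$, which is strictly convex. If $\lambda>\lambda^*$, mixing an optimal $W$ with $I$ gives a positive definite member of $\mathcal B$. The sublevel sets are then compact. If $\lambda<\lambda^*$, the compact convex set $\mathcal B$ misses the positive semidefinite cone. Hence some $M\succeq0$ has $\max_{W\in\mathcal B}\tr(WM)<0$, and the objective tends to $-\infty$ along $I+xM$ as $x\to\infty$. \qed

\subsection{Proof of Theorem~\ref{limit}}

We first linearize $\St$, and then prove two approximations for the resulting matrices. Combined with duality, they settle the case of repeated blocks. The periodic case follows by averaging over shifts.

\subsubsection{Linearization}

We use two inequalities for a U-statistic $U$ of order two with a bounded kernel. If the kernel has second moment at most $\sigma^2$, then
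\begin{equation}\label{bern}
\Pr(|U-\E U|>x)\le2\exp[-nx^2/\{C(\sigma^2+x)\}]
\end{equation}
(Hoeffding, 1963). If it is centered and degenerate, then
\begin{equation}\label{degen}
\Pr(n|U|>x)\le Ce^{-x/C}
\end{equation}
(Arcones and Gin\'e, 1993, Proposition 2.3).

By \eqref{bern}, a union bound and Taylor's theorem, with high probability we have, uniformly in $j\neq j'$,
\begin{equation}\label{taylor}
\|\St-\Sigma\|_{\max}\le Ct,\qquad \St_{jj'}=\rho_{jj'}+\frac\pi2(1-\rho_{jj'}^2)^{1/2}(\widehat\tau_{jj'}-\tau_{jj'})+O(t^2).
\end{equation}
Suppose that a second sample $X'$ is coupled to $X$ row by row, and that $\sign(X_{1j}-X_{2j})\ne\sign(X'_{1j}-X'_{2j})$ has probability at most $e$ for each $j$. Applying \eqref{bern} to the difference of the two statistics gives, with high probability,
\begin{equation}\label{couple}
\max_{j\ne j'}|(\widehat\tau_{jj'}-\tau_{jj'})-(\widehat\tau'_{jj'}-\tau'_{jj'})|\le C(\sqrt e+t)\,t .
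\end{equation}

The latent rows are $(r_i/|g_i|)\widetilde Y_i$, where $\widetilde Y_i=\Sigma^{1/2}g_i$. Couple $r_i$ with a copy $R_i$ of $R$, independently of $g_i$, so that $r_i/|g_i|-R_i\to0$ in probability. The law of $R_1\widetilde Y_{1j}-R_2\widetilde Y_{2j}$ is continuous and does not depend on $j$ or $n$. So \eqref{couple} applies to $X_i'=R_i\widetilde Y_i$ with $e=o(1)$ and $\tau'=\tau$. Since $\lambda^*$ is 1-Lipschitz in $\St$ for the max-norm, we may assume in all the proofs that
\[
X_i=R_i\widetilde Y_i,\qquad \widetilde Y_i\sim N_p(0,\Sigma).
\]

Let $k_\rho(s;x,y)=\E\sign(sx-RZ_1)\sign(sy-RZ_2)$, where $Z_1,Z_2$ are standard normal with correlation $\rho$ and are independent of $R$. Then $\pi k_0=K$. Hoeffding's decomposition and \eqref{degen} give, uniformly and with high probability,
\begin{equation}\label{hajek}
\widehat\tau_{jj'}-\tau_{jj'}=\frac2n\sum_i\{k_{\rho_{jj'}}(R_i;\widetilde Y_{ij},\widetilde Y_{ij'})-\tau_{jj'}\}+O(t^2).
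\end{equation}

Now fix $\Sigma_0$ of size $d$. Let $J$ be a set of variables, split into $N$ blocks of size $d$, such that
\begin{equation}\label{block}
N=p^{1-o(1)},\qquad\|\Sigma_J-I_N\otimes\Sigma_0\|\le\varepsilon<1 .
\end{equation}
Put $Y_i=(I_N\otimes\Sigma_0)^{1/2}\Sigma_J^{-1/2}\widetilde Y_{i,J}$. Its blocks $Y_{i1},\ldots,Y_{iN}$ are independent $N_d(0,\Sigma_0)$ vectors. For a scalar or matrix kernel $Q$, let $G(Q)$ be the matrix with $(j,j')$ block $n^{-1}\sum_iQ(R_i;Y_{ij},Y_{ij'})$. Let $G^\circ(Q)$ be the same matrix with its diagonal blocks set to zero.

We have $\|\Sigma_J^{1/2}-(I_N\otimes\Sigma_0)^{1/2}\|\le\sqrt\varepsilon$. Two jointly Gaussian standard normal variables at $L^2$ distance at most $\sqrt\varepsilon$ differ in sign with probability at most $\sqrt\varepsilon$. Conditioning on the radii, we can thus apply \eqref{couple} to $X_i'=R_iY_i$ with $e=\sqrt\varepsilon$. Combining this with \eqref{taylor} for $X$ and \eqref{hajek} for $X'$ gives, with high probability,
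\begin{equation}\label{lin}
|\St_J-\Sigma_J-G^\circ(K)|\le\{C\varepsilon^{1/4}+o(1)\}\,t\quad\text{entrywise, off the diagonal blocks.}
\end{equation}
Here $C$ depends only on $\delta$.

\subsubsection{Two Approximations of a Kernel Matrix}

Let $v_1,\ldots,v_N$ be independent bounded random vectors in a separable Hilbert space. Put $A_1=\|\sum\E v_j\otimes v_j\|$ and $A_2=\log N\cdot\E\max_j\|v_j\|^2$. Rudelson's inequality states that
\begin{equation}\label{rud}
\E\Big\|\sum_j(v_j\otimes v_j-\E v_j\otimes v_j)\Big\|\le C(\sqrt{A_1A_2}+A_2).
\end{equation}
This dimension-free form follows by symmetrizing and applying the matrix Khintchine inequality on the span of the $v_j$ (Rudelson, 1999; Oliveira, 2010). The next lemma is a version of the decoupling bound mentioned in the Introduction.

\begin{lemma}\label{sample}
Let $V,V_1,\ldots,V_N$ be independent and identically distributed. Let $h$ be a bounded function with $\E h(x,V)^2\le\sigma^2$ and $\E h(V,x)^2\le\sigma^2$ for all $x$. Let $\|h\|_{\rm op}$ be its norm as an integral operator for the law of $V$. Then
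\[
\E\big\|\big(h(V_j,V_{j'})1_{j\ne j'}\big)\big\|\le C\big(N\|h\|_{\rm op}+\sigma\sqrt{N\log N}+\|h\|_\infty\log N\big).
\]
\end{lemma}

\begin{proof}
A matrix $H$ with zero diagonal equals $4\,\E\,DH(I-D)$, where $D$ is a uniformly random diagonal zero-one matrix. It therefore suffices to bound $H'=(h(V_j,V'_{j'}))$ for an independent copy $(V_j')$.

Given the $V'_j$, the rows of $H'$ are independent. Their common second moment matrix is the Gram matrix of the functions $h_j=h(\cdot,V_j')$, so it has norm $\|\sum h_j\otimes h_j\|$. By \eqref{rud}, this norm has expectation at most $C(N\|h\|_{\rm op}^2+\sigma^2\log N)$. By Bernstein's inequality, the largest squared row length has expectation at most $C(N\sigma^2+\|h\|_\infty^2\log N)$. Applying \eqref{rud} to the rows now bounds $\E\|H'\|^2$ as required.
\end{proof}

The following lemma is the main step. It shows that, up to errors that are small in operator norm, the single quantity $\|Q\|_2$ controls both the max-norm and its dual.

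\begin{lemma}\label{key}
Let $Q$ be a bounded scalar kernel and let $b>\|Q\|_2$. There are random $N\times N$ matrices $H$ and $B$ with zero diagonal such that

(a) $\|H\|=o_P(1)$, and $\|G^\circ(Q)-H\|_{\max}\le bt$ with high probability;

(b) $\|(n/N)G^\circ(Q)-B\|=o_P(1)$, and $\|B\|_1\le bN/t$ with high probability.
\end{lemma}

\begin{proof}
Condition on $R_1,R_2,\ldots$. The columns $V_j=(Y_{1j},\ldots,Y_{nj})$ are independent copies of a vector $V$. For two columns $x$ and $y$, write $Q_i=Q(R_i;x_i,y_i)$ and $T(x,y)=\sum_iQ_i$. The off-diagonal entries of $G^\circ(Q)$ are $T(V_j,V_{j'})/n$. If either column is fixed and the other is random, the $Q_i$ are independent and symmetric. By the strong law we may assume that $n^{-1}\sum_i\E Q_i^2\to\|Q\|_2^2$.

Fix $\|Q\|_2<b_1<b_0<b$, and put $u=t/b_0$ and $a=1-b_1^2/b_0^2$. Then
\[
u\to0,\qquad nu^2b_1^2/2=(1-a)L,\qquad N/n=e^{L+o(L)} .
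\]

Both parts use a parity argument. For $I\subseteq\{1,\ldots,n\}$, let $\mathcal H_I$ consist of the square-integrable functions that are odd in $x_i$ for $i\in I$ and even in the other $x_i$. These spaces form an orthogonal decomposition. Suppose that $A_i(x_i,y_i)$ is even in each argument and $D_i(x_i,y_i)$ is odd in each argument. The operator with kernel $\prod_{i\in I}D_i\prod_{i\notin I}A_i$ preserves $\mathcal H_I$ and vanishes on the other spaces. Hence a sum of such operators over distinct sets $I$ has norm equal to the largest norm of a term. The norm of a term is at most the product of the $L^2$ norms of its factors.

\medskip\noindent\emph{Part (a).} Put $x_0=nb_0t$, so that $ux_0=2L$. Let $H_{jj'}=h(V_j,V_{j'})$ for $j\neq j'$, where
\[
h=\frac{(T-x_0)_+-(-T-x_0)_+}n=\frac1{\pi n}\int_{-\infty}^\infty\frac{e^{-zx_0}\sinh(zT)}{z^2}\,d\theta,\qquad z=u+\ii\theta .
\]
The second equality is Laplace inversion. Clearly $\|G^\circ(Q)-H\|_{\max}\le b_0t$.

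The function $\sinh(zT)$ is the sum, over sets $I$ of odd size, of the products above with $D_i=\sinh(zQ_i)$ and $A_i=\cosh(zQ_i)$. Every factor is bounded in modulus by $\cosh(uQ_i)$, whose $L^2$ norm is at most $\exp(u^2\E Q_i^2/2+Cu^4)$. Also $|D_i|\le C\min(1,|z|)$, and every term contains some $D_i$. So $\|\sinh(zT)\|_{\rm op}\le C\min(1,|z|)e^{(1-a)L}$. Integrating over $\theta$ gives
\begin{equation}\label{hop}
\|h\|_{\rm op}\le Cn^{-1}(\log n)\,e^{-(1+a)L}.
\end{equation}

Call $x$ good if $\E\cosh\{uT(x,V)\}$ and $\E\cosh\{uT(V,x)\}$ are at most $e^{(1-a)L}$. The logarithm of the first expectation is at most $(u^2/2)\sum_i\E(Q_i^2\mid x_i)+Cnu^4$, and similarly for the second. By Hoeffding's inequality, $V$ is good except with probability $2e^{-n/C}$. Thus all the $V_j$ are good with high probability. For good $x$,
\begin{equation}\label{good}
\Pr\{h(x,V)\ne0\}\le2e^{-(1+a)L},\qquad \E h(x,V)^2\le Cn^{-1}e^{-(1+a)L},
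\end{equation}
and likewise with the arguments exchanged. The second bound uses $y_+^2\le Cu^{-2}e^{uy}$. Also $\Pr(|T|>C_1nt)\le N^{-4}$ for a suitable constant $C_1$.

Suppose first that $\log p\le n^{1/4}$. Set $h$ to zero where $|T|>C_1nt$, which changes $\|h\|_{\rm op}$ by $O(N^{-2})$. Then set it to zero when either argument is not good, which does not increase $\|h\|_{\rm op}$. With high probability $H$ is unchanged. By \eqref{hop}, \eqref{good} and $t\log N\to0$, all three terms in Lemma~\ref{sample} tend to zero.

Suppose instead that $\log p>n^{1/4}$. Then $L\sim\log N$, and the probability in \eqref{good} is at most $N^{-1-a/2}$. Given $V_j$, the entries in row $j$ are independent, as are those in column $j$. With high probability every row and column therefore has at most $\lceil4/a\rceil$ nonzero entries, each of size at most $C_1t$. So $\|H\|=O_P(t)$.

\medskip\noindent\emph{Part (b).} Put
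\[
\Psi=\prod_i(1+uQ_i),\qquad\mu_i=\E(1+uQ_i)\log(1+uQ_i),\qquad\mu=\sum_i\mu_i .
\]
For large $n$ we have $\Psi>0$, and $\E\Psi(x,V)=\E\Psi(V,x)=1$ for all $x$. Also $\mu=\{\|Q\|_2^2/b_0^2+o(1)\}L$.

Let $\chi$ be a smooth nonnegative characteristic function supported in $[-1,1]$, such as a normalized convolution square of an even bump function. Define
\[
h_+=\Psi\,\chi\Big(\frac{\log\Psi-\mu}{L^{2/3}}\Big),\qquad h(x,y)=\frac{h_+(x,y)-h_+(x,-y)}2,\qquad B_{jj'}=\frac{h(V_j,V_{j'})}{uN}\,1_{j\ne j'}.
\]
For large $n$, $0\le h_+\le\min\{\Psi,e^{(1-a)L}\}$. Given $V_j$, the sum $\sum_{j'\ne j}|h(V_j,V_{j'})|$ has mean at most $N$ and variance at most $Ne^{(1-a)L}=o(N^2)$. Its expected excess over $N$ is thus $o(N)$. Summing over $j$ gives $\|B\|_1\le\{1+o_P(1)\}N/u$, as required.

We next show that $\|h-uT\|_{\rm op}=o(u)$. Write $\chi(y/L^{2/3})=\E_\theta e^{\ii\theta y}$, where $\E_\theta\theta^2=O(L^{-4/3})$. Then
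\[
h_+=\E_\theta\prod_ie^{-\ii\theta\mu_i}(1+uQ_i)^{1+\ii\theta}.
\]
For fixed $\theta$, let $A_i$ and $D_i$ be the even and odd parts of the $i$th factor as a function of $Q_i$. Then $h=\E_\theta\sum_{|I|\text{ odd}}\prod_{i\in I}D_i\prod_{i\notin I}A_i$, and
\[
|A_i|\le1,\qquad|D_i|\le1,\qquad|D_i-uQ_i|\le Cu|\theta|,\qquad|\E A_i-1|\le Cu^2\theta^2 .
\]
The first two bounds hold because the $i$th factor has modulus $1+uQ_i$. The third follows from $|e^{\ii y}-1|\le|y|$. The last holds because $\E A_i$ is the characteristic function of $\log(1+uQ_i)-\mu_i$ under the density $1+uQ_i$. Under that density this variable is centered and bounded by $Cu$.

By independence,
\[
\E\Big|\prod_{i'\ne i}A_{i'}-1\Big|^2\le2\Big|1-\prod_{i'\ne i}\E A_{i'}\Big|\le C\theta^2L .
\]
On $\mathcal H_{\{i\}}$ the kernel $uT$ acts as $uQ_i$, and it vanishes on all $\mathcal H_I$ with $|I|\ne1$. The term with $I=\{i\}$ differs from $uQ_i$ by at most $Cu|\theta|\sqrt L$ in norm. A term with $|I|\ge3$ has norm at most $Cu^2(1+|\theta|)^2$, as we see by bounding all but two of its factors by one. Taking the maximum over $I$ and averaging over $\theta$ gives
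\[
\|h-uT\|_{\rm op}\le Cu(L^{-1/6}+u)=o(u).
\]

Finally, apply Lemma~\ref{sample} to $h-uT$, for which $\sigma^2\le Ce^{(1-a)L}$ and $\|h-uT\|_\infty\le e^{(1-a)L}+Cnu$. Since $u^{-2}\le Cn$ and $N/n=e^{L+o(L)}$, each of the three terms is $o(uN)$. Dividing by $uN$ proves (b).
\end{proof}

\subsubsection{The Dual Program}

Let $e_1,e_2,\ldots$ be an orthonormal basis of the odd functions in $L^2(N_d(0,\Sigma_0))$, with each $e_l$ bounded. Call a matrix kernel \emph{simple} if
\[
Q(s;x,y)=\sum_{l,l'\le k}\mathsf Q_s^{ll'}e_l(x)e_{l'}(y).
\]
Here $\mathsf Q_s$ is a symmetric $kd\times kd$ matrix with $d\times d$ blocks $\mathsf Q_s^{ll'}$, and it is constant on the cells of a finite partition of $(0,\infty)$. We take all cells to have positive probability.

\begin{lemma}\label{dual}
For every $c''<c(\Sigma_0,R)$ there are a simple kernel $Q$ and a $d\times d$ matrix $M\succeq0$ such that
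\[
\sum_{\alpha,\beta}\|Q^{\alpha\beta}\|_2\le1,\qquad\mathsf Q_s\preceq I_k\otimes M\ \text{ for all }s,\qquad\langle Q,K\rangle-\tr(M\Sigma_0)\ge c''.
\]
\end{lemma}

\begin{proof}
By the Hahn--Banach theorem, some matrix kernel $Q_0$ satisfies $\sum\|Q_0^{\alpha\beta}\|_2\le1$ and $\langle Q_0,K-P\rangle\ge c(\Sigma_0,R)$ for all $P\in\mathcal P$. By symmetrizing, we may assume that $Q_0(s;x,y)^T=Q_0(s;y,x)$.

Project $Q_0$ in $x$ and in $y$ onto the span of $e_1,\ldots,e_k$, and average it over the cells of a finite partition. This gives a simple kernel $Q$ and does not increase the norm of any entry. For large $k$ and a fine partition, $\langle Q,K\rangle$ is arbitrarily close to $\langle Q_0,K\rangle$.

Now maximize $\E\tr(\mathsf Q_R\mathsf P_R)$ over matrices $\mathsf P_s\succeq0$, constant on the same cells, subject to $\E\sum_l\mathsf P_R^{ll}\preceq\Sigma_0$. Each feasible point defines a kernel $P\in\mathcal P$, and the objective equals $\langle Q,P\rangle=\langle Q_0,P\rangle$. The maximum is therefore at most $\langle Q_0,K\rangle-c(\Sigma_0,R)$. This is a strictly feasible finite-dimensional semidefinite program. Its value thus equals the minimum of $\tr(M\Sigma_0)$ over $M\succeq0$ with $\mathsf Q_s\preceq I_k\otimes M$ for all $s$.
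\end{proof}

\subsubsection{Repeated Blocks}

\begin{lemma}\label{blocks}
Assume \eqref{block}, and write $c=c(\Sigma_0,R)$.

(a) If $\varepsilon\to0$ and $0\le c'<c$, then with high probability every $W\succeq0$ has $\|W-\St_J\|_{\max}>c't$.

(b) Let $0<\kappa<1$. With high probability some symmetric $W$ with unit diagonal satisfies
\[
\|W-\St_J\|_{\max}\le\{c+4\kappa+C\varepsilon^{1/4}+o(1)\}t,\qquad\Lambda_{\min}(W)\ge\kappa\Lambda_{\min}(\Sigma_0)-\varepsilon-o(1),
\]
where $C$ depends only on $\delta$.
\end{lemma}

\begin{proof}
(a) Choose $\kappa>0$ and $c''$ with $(1+\kappa)c'<c''<c$. Take $Q$ and $M$ from Lemma~\ref{dual}. Let $Z$ be the $nk\times N$ matrix with entries $e_l(Y_{ij})$. Its columns are independent and isotropic, with squared length $O(n)$. By \eqref{rud}, $\|Z\|^2=N\{1+o_P(1)\}$. Moreover,
\[
nG(Q)=(Z\otimes I_d)^T\Big(\bigoplus_i\mathsf Q_{R_i}\Big)(Z\otimes I_d)\preceq(Z^TZ)\otimes M\preceq\|Z\|^2\,I_N\otimes M .
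\]
The diagonal blocks of $nG(Q)$ are $O(n)=o(N)$. Hence $A=(n/N)G^\circ(Q)$ satisfies $\|A\|=O_P(1)$ and $A\preceq I_N\otimes M+o_P(1)I$.

Apply Lemma~\ref{key}(b) to each of the $d^2$ entries of $Q$. We obtain a matrix $B$ with zero diagonal blocks such that $\|A-B\|=o_P(1)$ and, with high probability, $\|B\|_1\le(1+\kappa)N/t$.

Suppose that $W\succeq0$ and $\|W-\St_J\|_{\max}\le c't$. The diagonal blocks of $W$ are $\Sigma_0+o_P(1)$ uniformly, and its trace norm is $\tr W=O(N)$. So, uniformly over such $W$,
\begin{equation}\label{BW}
\langle B,W\rangle\le N\{\tr(M\Sigma_0)+o_P(1)\}.
\end{equation}

On the other hand, \eqref{lin} and the bound on $\|B\|_1$ give
\[
\langle B,\St_J\rangle=\langle B,\Sigma_J-I_N\otimes\Sigma_0\rangle+\langle B,G(K)\rangle+o_P(N).
\]
The first term is at most $\|B\|Nd\varepsilon=o_P(N)$ in absolute value. The matrix $G(K)$ is positive semidefinite with trace at most $\pi Nd$. We may therefore replace $B$ by $A$ in the second term, at a cost of $o_P(N)$. Now
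\[
\langle A,G(K)\rangle=\frac1N\sum_{j\ne j'}\Big\langle\frac1{\sqrt n}\sum_iQ(R_i;Y_{ij},Y_{ij'}),\ \frac1{\sqrt n}\sum_iK(R_i;Y_{ij},Y_{ij'})\Big\rangle .
\]
Given the radii, this is $N-1$ times a U-statistic in the columns $V_j$. Its kernel has bounded second moment, and its mean tends to $\langle Q,K\rangle$. Hence $\langle B,\St_J\rangle=N\{\langle Q,K\rangle+o_P(1)\}$. Subtracting \eqref{BW} yields
\[
N\{c''-o_P(1)\}\le\langle B,\St_J-W\rangle\le\|B\|_1\,c't\le(1+\kappa)c'N .
\]
With high probability this is false, so no such $W$ exists.

(b) Choose $P_0\in\mathcal P$ within $\kappa/2$ of the infimum, and put $P=(1-\kappa)P_0$. Since $|K|\le\pi$, we have $\max\|K^{\alpha\beta}-P^{\alpha\beta}\|_2<c+4\kappa$. Apply Lemma~\ref{key}(a) to each entry of $K-P$ and symmetrize. We obtain a symmetric $H$ with zero diagonal blocks such that $\|H\|=o_P(1)$ and $\|G^\circ(K-P)-H\|_{\max}\le(c+4\kappa)t$.

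Let $\Delta$ be the block diagonal part of $\St_J-\Sigma_J$, and put
\[
W=\Sigma_J+G^\circ(P)+H+\Delta .
\]
The diagonal blocks of $W$ are those of $\St_J$, and \eqref{lin} gives the max-norm bound. We have $G(P)\succeq0$. By Hoeffding's inequality, its diagonal blocks converge uniformly to $\E P(R;Y,Y)\preceq(1-\kappa)\Sigma_0$. Thus $G^\circ(P)\succeq-(1-\kappa)I_N\otimes\Sigma_0-o_P(1)I$. Since $\|\Delta\|=O_P(t)$, the eigenvalue bound follows.
\end{proof}

\subsubsection{Periodic Correlations}

Let $m$ and $g$ be multiples of $d$. For $s\in\{0,d,\ldots,m+g-d\}$, let $J_s$ be the union of the intervals $s+l(m+g)+\{1,\ldots,m\}$, $l\in\mathbb Z$, that meet $\{1,\ldots,p\}$. We complete the two end intervals by extending each $\widetilde Y_i$ by at most $2m$ coordinates. Then \eqref{block} holds with $\Sigma_0=\Sigma_{[m]}$ and
\[
\varepsilon=\varepsilon(g)=\max_j\sum_{|j'-j|>g}|\rho_{jj'}|,
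\]
which tends to zero as $g\to\infty$.

For the lower bound, fix $m$ and take $g=d\lceil\log p\rceil$. Principal submatrices of a positive semidefinite matrix are positive semidefinite. So Lemma~\ref{blocks}(a) gives $\lambda^*\ge\{c(\Sigma_{[m]},R)-o_P(1)\}t$ for every such $m$.

For the upper bound, fix $\kappa$. Choose a fixed $g$ with $\varepsilon(g)\le\min(\kappa\Lambda_0/2,\kappa^4)$, and let $m$ be fixed and large. Each index lies outside $J_s$ for a fraction $\vartheta=g/(m+g)$ of the shifts. Let $W_s$ be the matrix of Lemma~\ref{blocks}(b) for $J_s$, restricted to $\{1,\ldots,p\}$ and padded with zeros. Let $\Pi_s$ be the coordinate projection onto $J_s$. Let $W$ be the average over $s$ of
\[
W_s+\Sigma-\Pi_s\Sigma\Pi_s .
\]
Then $W$ has unit diagonal. The entries of the average of $\Sigma-\Pi_s\Sigma\Pi_s$ are at most $2\vartheta|\rho_{jj'}|$ in absolute value. Hence, with high probability,
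\[
\Lambda_{\min}(W)\ge(1-\vartheta)\{\kappa\Lambda_0/2-o(1)\}-2\vartheta\max_j\sum_{j'}|\rho_{jj'}|,
\]
which is positive if $m$ is large enough. By \eqref{taylor}, $\|W-\St\|_{\max}\le\{c^*+C\kappa+C\vartheta+o(1)\}t$. Since $\kappa$ and $\vartheta$ can be arbitrarily small, $\lambda^*/t\to c^*$.

For repeated blocks, Lemma~\ref{blocks} applies directly with $\varepsilon=0$ and identifies the limit as $c(\Sigma_0,R)$. \qed

\subsection{Proof of Theorem~\ref{closed}}

(a) Put $\phi(x)=\sqrt\pi\,(\psi(x_1),\ldots,\psi(x_d))^T$, so that $K=\phi(x)\phi(y)^T$. By the arcsine formula, $\phi(Y)$ has covariance $\Gamma$, whose diagonal entries are $\pi/3$. The series for $2\arcsin(x/2)-x$ has nonnegative coefficients, so $\Gamma\succeq\Sigma_0$ by the Schur product theorem. Let
\[
\mathcal A=\left\{A:\begin{pmatrix}\Gamma&A\\A^T&\Sigma_0\end{pmatrix}\succeq0\right\},\qquad F_0=\max_{A\in\mathcal A}\min_\alpha A_{\alpha\alpha}.
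\]
Since $\Sigma_0\in\mathcal A$, we have $F_0\ge1$.

For a maximizing $A$, the feature $\eta=A^T\Gamma^{-1}\phi$ has covariance $A^T\Gamma^{-1}A\preceq\Sigma_0$, and $\E\phi_\alpha\eta_\alpha=A_{\alpha\alpha}$. The kernel $P=\eta(x)\eta(y)^T$ therefore satisfies
\[
\|K^{\alpha\beta}-P^{\alpha\beta}\|_2^2=\pi^2/9-2A_{\alpha\alpha}A_{\beta\beta}+\E\eta_\alpha^2\,\E\eta_\beta^2\le1+\pi^2/9-2F_0^2 .
\]

For the lower bound, fix $D$ and define $T\succ0$ by
\[
\Sigma_0^{1/2}T\Sigma_0^{1/2}=(\Sigma_0^{1/2}D\Gamma D\Sigma_0^{1/2})^{1/2}.
\]
Then $T\Sigma_0T=D\Gamma D$. The square root is operator monotone and $\Gamma\succeq\Sigma_0$, so $T\succeq D$. Hence $F_D=\tr(T\Sigma_0)\ge1$ and $M=F_DT-D\succeq0$.

Now put $\eta=T^{-1}D\phi$, which has covariance $\Sigma_0$, and $P_0=\eta(x)\eta(y)^T$. Consider the convex function
\[
\mathcal E(P)=\sum_{\alpha,\beta}D_{\alpha\alpha}D_{\beta\beta}\|K^{\alpha\beta}-P^{\alpha\beta}\|_2^2 .
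\]
We have $\mathcal E(P_0)=1+\pi^2/9-2F_D^2$. We claim that $P_0$ minimizes $\mathcal E$ on $\mathcal P$. Put $Q=D(K-P_0)D$. It suffices to show that $\langle Q,P\rangle\le\langle Q,P_0\rangle=F_D^2-1$ for $P\in\mathcal P$.

Let $\zeta$ be any feature. As $T\succeq D$, the Gram determinant of $(\zeta,\eta)$ for the inner product $\E\zeta^TT\zeta'$ is at least its Gram determinant for $\E\zeta^TD\zeta'$. That is,
\[
F_D\,\E\zeta^TT\zeta-(\E\zeta^TT\eta)^2\ge\E\zeta^TD\zeta-(\E\zeta^TD\eta)^2 .
\]
Since $T\eta=D\phi$, this says that $\langle Q,\zeta(x)\zeta(y)^T\rangle\le\E\zeta^TM\zeta$. Summing over the features of $P$ and using \eqref{budget} gives $\langle Q,P\rangle\le\tr(M\Sigma_0)=F_D^2-1$. This proves the claim.

A maximum is at least a weighted average, so $c(\Sigma_0,1)^2\ge1+\pi^2/9-2F^2$, where $F=\inf_DF_D$. Also $F_D=\tr(DA)$ for $A=\E\phi\eta^T\in\mathcal A$. By the minimax theorem,
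\[
F\le\inf_D\max_{A\in\mathcal A}\tr(DA)=F_0 .
\]
The upper and lower bounds therefore coincide, and $F=F_0$.

(b) By (a), we must show that $\inf_mF_0(\Sigma_{[m]})=F_\infty$. Both spectral densities are continuous, and $f_\Gamma\ge f_\Sigma\ge\Lambda_0$. Let $T_m(f)$ be the $m\times m$ Toeplitz matrix with symbol $f$. A positive semidefinite $2\times2$ symbol gives a positive semidefinite block matrix. Hence $T_m(\sqrt{f_\Sigma f_\Gamma})\in\mathcal A$, and $F_0\ge F_\infty$.

Conversely, let $h=\sqrt{f_\Sigma/f_\Gamma}$. Pair the block matrix defining $\mathcal A$ with the one whose symbol has diagonal $(h,1/h)$ and off-diagonal entries $-1$. For every $A\in\mathcal A$, this gives
\[
2\tr A\le\tr\{T_m(h)T_m(f_\Gamma)\}+\tr\{T_m(1/h)T_m(f_\Sigma)\}=2m\{F_\infty+o(1)\},
\]
by Parseval's identity. So $F_0\le F_\infty+o(1)$ as $m\to\infty$.

(c) Here $d=1$. Write $K_s$ for the operator with kernel $K(s;\cdot,\cdot)$. It is positive, with trace at most $\pi$. Let $\phi_s(x)=\E\psi(sx/R)$ and $\bar\phi_s=\phi_s/\|\phi_s\|$. By Jensen's inequality, $\langle\bar\phi_s,K_s\bar\phi_s\rangle\ge\pi\|\phi_s\|^2$. The variable $\{1+\phi_R(Y)\}/2$ is the distribution function of $RY$ evaluated at $RY$, so it is uniform. Hence
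\begin{equation}\label{third}
\E\langle\bar\phi_R,K_R\bar\phi_R\rangle\ge\pi/3 .
\end{equation}
The function $x\mapsto\E\tr(K_R-xI)_+$ thus exceeds one at zero. It is continuous, tends to zero, and is strictly decreasing while positive. So $x_*$ exists and is unique.

Put $P_0=(K_s-x_*I)_+$ and $Q=K-P_0$. The projections of $P_0$ described in Lemma~\ref{dual} are positive, with expected trace at most one. They lie in $\mathcal P$, so $P_0$ lies in its closure. Since $Q_s\preceq x_*I$, every $P\in\mathcal P$ has $\langle Q,P\rangle\le x_*=\langle Q,P_0\rangle$. Therefore $P_0$ is the closest point to $K$, and the distance is $\|Q\|_2=c_-(R)$. \qed

\subsection{Proof of Theorem~\ref{general}}

(a) We use the paving theorem of Marcus et al.\ (2015, Theorem 6.1). It states that the indices of a symmetric matrix $A$ with zero diagonal can be split into $\lceil(6/x)^4\rceil$ sets, each of whose principal submatrices has norm at most $x\|A\|$. Take $A=\Sigma-I$ and $x=1/\{\Lambda_{\max}(\Sigma)\log p\}$. The largest set $J$ has size $p^{1-o(1)}$, and $\|\Sigma_J-I\|\le1/\log p$. Now apply Lemma~\ref{blocks}(a) with $d=1$.

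(b) For a standard normal $Y$ and $a,a'>0$,
\[
\E\psi(aY)\psi(a'Y)=\frac2\pi\arcsin\frac{aa'}{\sqrt{(1+a^2)(1+a'^2)}},\qquad\{\E Y\psi(aY)\}^2=\frac2\pi\,\frac{a^2}{1+a^2}.
\]
It follows that $\|K\|_2=v$ and that
\[
w(s):=\E\{K(s;Y,Y')YY'\}=2\,\E\frac{s^2}{s^2+R^2}.
\]
Thus $\E w(R)=1$, $\E w(R)^2=4\,\E\,\Xi$, and $\|K(s;x,y)-w(s)xy\|_2=c_+(R)$.

Let $A=n^{-1}\sum_iw(R_i)\widetilde Y_i\widetilde Y_i^T$. This matrix is positive semidefinite with mean $\Sigma$. By \eqref{taylor} and \eqref{hajek}, $\St_{jj'}-A_{jj'}=\bar\zeta_{jj'}+o_P(t)$ uniformly in $j\ne j'$. Here $\bar\zeta_{jj'}$ is the average over $i$ of
\[
\zeta_{ijj'}=\pi(1-\rho_{jj'}^2)^{1/2}\{k_{\rho_{jj'}}(R_i;\widetilde Y_{ij},\widetilde Y_{ij'})-\tau_{jj'}\}-\{w(R_i)\widetilde Y_{ij}\widetilde Y_{ij'}-\rho_{jj'}\}.
\]
These variables are centered and uniformly subexponential. In particular $\max|\bar\zeta_{jj'}|=O_P(t)$.

Put $\bar t=(2\log p/n)^{1/2}$. Fix $b>b_1>c_+(R)$ and an integer $m$ with $mb^2/b_1^2>m+1$. Consider distinct indices $j,j_1,\ldots,j_m$ and any choice of signs. If the corresponding variables are uncorrelated, then $\sum_l\pm\zeta_{ijj_l}$ has variance $mc_+(R)^2$, because its terms are odd in different coordinates. As $\rho\to0$, the bivariate normal laws converge in total variation, so $k_\rho\to k_0$ uniformly. Hence there is $\gamma>0$ such that the variance is at most $mb_1^2$ whenever all pairwise correlations are at most $\gamma$ in absolute value. For such indices, Chernoff's bound gives
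\[
\Pr\big(|\bar\zeta_{jj_l}|>b\bar t\text{ for all }l\big)\le2^mp^{-mb^2/b_1^2+o(1)}=o(p^{-m-1}).
\]
With high probability, none of these events occurs.

Since $\sum_{j'}\rho_{jj'}^2\le\Lambda_{\max}(\Sigma)$, each index has absolute correlation above $\gamma$ with at most $\Lambda_{\max}(\Sigma)/\gamma^2$ indices. Choosing $j_1,\ldots,j_m$ greedily shows that the graph $\{|\bar\zeta_{jj'}|>b\bar t\}$ has degrees at most $m\Lambda_{\max}(\Sigma)/\gamma^2$. Let $H$ have zero diagonal and entries $\sign(\bar\zeta_{jj'})(|\bar\zeta_{jj'}|-b\bar t)_+$. Then
\[
\|H\|=O_P\{t\Lambda_{\max}(\Sigma)\}=o_P\{\Lambda_{\min}(\Sigma)\}.
\]

For $0<\kappa<1$, let $W$ be $(1-\kappa)(A+H)+\kappa\Sigma$ with its diagonal reset to one. The resetting changes the matrix by $O_P(t)=o_P\{\Lambda_{\min}(\Sigma)\}$ in norm. So $W\succ0$ with high probability. By \eqref{taylor}, $\|W-\St\|_{\max}\le\{b+C\kappa+o_P(1)\}\bar t$. Letting $b\downarrow c_+(R)$ and $\kappa\downarrow0$ completes the proof. \qed

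\subsection{Proof of Proposition~\ref{range}}

Apply Theorems \ref{limit} and \ref{general} to repeated blocks with $\log p\sim\sqrt n$. This gives $c_-(R)\le c(\Sigma_0,R)\le c_+(R)$, with equality on the left when $d=1$.

To approach the right side, let $k\to\infty$ and $d=\lfloor k^{5/4}\rfloor$. Choose $d$ unit vectors in $\mathbb R^k$ with pairwise inner products $O\{(\log k/k)^{1/2}\}$; normalized random sign vectors will do. Let $A$ be their Gram matrix, let $\Pi$ be the projection onto its range, and put $\Sigma_0=(1-1/k)A+I/k$.

Give $\mathbb R^d$-valued features the norm $\|\eta\|^2=d^{-1}\E|\eta(Y)|^2$, and let $\Pi$ act pointwise. For each $s$, a matrix kernel is an operator on this space. The corresponding Hilbert--Schmidt norm, averaged over $R$, satisfies
\[
\|P\|_{\rm HS}^2=d^{-2}\sum_{\alpha,\beta}\|P^{\alpha\beta}\|_2^2\le\max_{\alpha,\beta}\|P^{\alpha\beta}\|_2^2 .
\]

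Write the feature $(\psi(aY_\alpha))_\alpha$ as its first Hermite term $\beta_aY$ plus a remainder. The remainder contains only Hermite terms of degree at least three. Its covariance matrix has entries bounded by $|(\Sigma_0)_{\alpha\beta}|^3$, and so has norm at most $2$ for large $k$. Its image under $\Pi$ therefore has squared norm at most $2k/d$. Also $\|Y-\Pi Y\|^2\le1/k$. Hence $\Pi K_s\Pi=w(s)\,Y\otimes Y+o(1)$ in Hilbert--Schmidt norm, uniformly in $s$. For $Q=K-\Pi K\Pi$ we get
\[
\langle Q,K\rangle_{\rm HS}=\|Q\|_{\rm HS}^2=v^2-\|\Pi K\Pi\|_{\rm HS}^2\longrightarrow c_+(R)^2 .
\]

We have $\Pi Q_s\Pi=0$ and $\|Q_s\|_{\rm op}\le2\pi$, so $\langle\eta,Q_s\eta\rangle\le4\pi\|\eta\|\,\|\eta-\Pi\eta\|$. By \eqref{budget}, the features of any $P\in\mathcal P$ satisfy $\E\sum\|\eta_l\|^2\le1$ and $\E\sum\|\eta_l-\Pi\eta_l\|^2\le1/k$. The Cauchy--Schwarz inequality gives $\langle Q,P\rangle_{\rm HS}\le4\pi/\sqrt k$. Therefore
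\[
c(\Sigma_0,R)\ge\inf_{P\in\mathcal P}\frac{\langle Q,K-P\rangle_{\rm HS}}{\|Q\|_{\rm HS}}\ge c_+(R)-o(1).
\]

For $d=1$ and $P\in\mathcal P$, \eqref{third} gives $\|K-P\|_2\ge\E\langle\bar\phi_R,(K_R-P_R)\bar\phi_R\rangle\ge\pi/3-1$. When $R=1$, the only nonzero eigenvalue of $K$ is $\pi/3$, so $c_-(1)=\pi/3-1$.

Finally, $\arcsin x\le\pi x/2$ gives $v^2\le\pi^2\,\E\,\Xi$. Hence $c_+^2\le(\pi^2-4)\E\,\Xi$ and $c_+^2/v^2\le1-4/\pi^2$. Since $\Xi\le R_1^2/(R_1^2+R_2^2+R_3^2)$, we have $\E\,\Xi\le1/3$. Let $\log R$ be uniform on $[0,x]$ with $x\to\infty$. Then $\Xi$ converges in law to a Bernoulli variable with mean $1/3$, so both upper bounds are approached. \qed

\subsection{Proof of Corollary~\ref{screen}}

Here $\log(p/n)\sim\log p$, and every power of $n$ is $p^{o(1)}$. The normal tail gives $\gamma_q=\{v\sqrt\theta+o(1)\}t$. By Lemma~\ref{exist}, parts (a), (b) and (c) follow from Theorem~\ref{general}(a), Theorem~\ref{limit} and Theorem~\ref{general}(b), together with Proposition~\ref{range}. If $\theta<1-4/\pi^2$, that proposition supplies $R$ and $\Sigma_0$ with $c(\Sigma_0,R)^2/v^2>\theta$. By (b), the constant in (c) cannot be lowered. \qed

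\end{document}
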